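# The Price of Polynomial Time in Subgroup Identification for Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgroup identification looks for an axis-aligned box on which a linear model holds with small noise. In the model of Izzo, Liu and Zou, the response outside the box is Gaussian with an arbitrary mean and a variance at least $\kappa$ times the variance inside. We ask what the value of $\kappa$ buys in high dimension, and show that it determines the best rate attainable in polynomial time. For every $\kappa>1$, every feature distribution on $\mathbb R^d$ and bounded signal, we recover the box to error $\varepsilon$ from $\tilde O(d^2)\,\varepsilon^{-2\kappa/(\kappa-1)-o(1)}$ samples. The algorithm runs in nearly linear time and fits no regression. If local pseudorandom generators exist, no polynomial-time algorithm improves the exponent $2\kappa/(\kappa-1)$, even on instances where exhaustive search has exponent 1. For statistical query algorithms the same lower bound holds unconditionally with uniform features, and polynomial time becomes impossible once the ratio of signal range to noise grows faster than $\sqrt{\log d}$.

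## 1 Introduction

A linear model may describe one part of a population well and the rest poorly. Izzo et al. (2023) proposed to report that part as a box, so that membership is decided by a range for each feature. They proved that their method, DDGroup, is consistent when the dimension is fixed and the noise outside the box is larger by a sufficient factor. Their proof uses a factor of 50 in standard deviation, which they note can be reduced.

For example, suppose that a drug response is linear in a rare group of patients, defined by thresholds on some of several thousand biomarkers. Elsewhere the response is twice as variable and its mean is unknown. Searching all boxes is infeasible. Nearest neighborhoods are also of little use, since in high dimension they typically contain points from both sides of the boundary.

This raises the question of what role the noise ratio really plays. It could be a constant that a better analysis removes, or there could be a critical ratio below which efficient recovery fails. We find that every ratio above 1 allows efficient recovery, and that the ratio sets the *exponent* of the best efficient rate.

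### 1.1 Our Contributions

Let $\sigma^2$ be the variance inside the box and $\sigma_0^2=\kappa\sigma^2$ the lower bound outside. For bounded signal, up to factors polynomial in $d$ and subpolynomial in $n$, we show that the best error attainable in polynomial time is
$$n^{-\frac12\left(1-\sigma^2/\sigma_0^2\right)}.$$
Theorem 4.3 attains this rate with a box that lies inside the true one. Theorem 4.4 shows that it is optimal among all polynomial-time algorithms, under a standard cryptographic assumption. Theorem 4.5 gives an unconditional statistical query (SQ) bound, and Corollary 4.6 locates the signal range at which polynomial time is lost.

### 1.2 Related Work

The closest work is Izzo et al. (2023). Besides a fixed dimension and a large noise ratio, its theorem needs a feature density bounded above and below, and box growth speeds chosen from the true box. It states no rate. The extension to the Cox model by Izzo and Melvin (2025) retains the speed parameter. Our upper bound needs none of these conditions.

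Conditional linear regression (Juba, 2017; Calderon et al., 2020) finds subgroups described by $k$-DNFs, and Juba relates the conjunctive case to the problem of learning DNF. Reeve et al. (2023) study subgroups with one-sided guarantees for level sets of a smooth regression function. Compton and Schramm (2026) find a computational threshold for estimating coefficients in heteroskedastic regression. Our target is instead the region of low noise. We find it by peeling, an idea that goes back to Friedman and Fisher (1999).

If the coefficients are known, thresholding residuals gives a classification problem with Massart noise. Conjunctions are efficiently learnable under constant label noise (Kearns, 1998), but learning them to optimal error under Massart noise is SQ-hard (Chen, Koehler, Moitra and Yau, 2020). Our algorithm avoids this barrier by using the Gaussian form of the noise.

High frequencies have been used to isolate a Gaussian null distribution (Cai and Jin, 2010) and the smallest variance in a mixture (Chen, Li and Song, 2020). They are also central under mean-shift contamination (Kotekal and Gao, 2024; Diakonikolas et al., 2026). The lower-bound device of matching characteristic functions at low frequencies comes from Cai and Jin. We combine many high frequencies so that the inside mean need not be estimated. The combination is the maximally flat polynomial of filter design (Daubechies, 1988).

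Daniely and Vardi (2021) derived hardness of learning from local pseudorandom generators. We use their assumption and a variant of their indicator encoding. Our SQ proof hides a conjunction by deleting its low-degree terms, in the spirit of Dachman-Soled et al. (2015), and uses the correlation argument of Feldman et al. (2017). An SQ gap between $1/\varepsilon$ and $1/\varepsilon^2$ samples is known for noisy halfspaces (Diakonikolas et al., 2023). Here the exponent varies continuously with the noise and is tight against all polynomial-time algorithms.

## 2 Problem Setup

We observe $n$ samples $(x_i,y_i)\in\mathbb R^d\times\mathbb R$. Let $u_1,\dots,u_{2d}$ list the vectors $\pm e_j$. The unknown subgroup is a box
$$R^*=\{x: u_j^\top x\le t_j^*\text{ for all }j\}.$$
Inside it, $y\mid x\sim\mathcal N(x^\top\beta^*,\sigma^2)$. We rescale so that $\sigma=1$. The learner knows the variance ratio bound $\kappa>1$ and a bound $M$ on $|x^\top\beta^*|$ inside the box.

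We write $\mathbb P(S)$ for the probability that $x\in S$. The error of an estimate $\hat R$ is $\mathbb P(\hat R\triangle R^*)$, and the target error is $\varepsilon\le1/2$. Throughout,
$$\lambda=\log(1/\varepsilon),\qquad a^*=\frac{2\kappa}{\kappa-1}.$$
The constant $C$ depends only on $\kappa$ and may change from line to line.

## 3 Algorithmic Framework

The algorithm has two phases.

- **Phase 1:** Build a weight $w(y)$ whose conditional mean is at least $1/2$ inside $R^*$ and nearly zero outside.
- **Phase 2:** From each side in turn, peel off the largest slab whose total weight is small.

**Phase 1:** Round $M$ up to a positive integer and put $\eta=\varepsilon/40$. Define $A(f)=(10+10f/M)^{6Mf}$, and let $F$ be the least positive integer with
$$A(F)\,e^{-(\kappa-1)F^2/2}\le\eta. \tag{1}$$
Set $\Delta=1/(4F+4M)$, $l_0=F/\Delta$ and $J=6MF$. Define coefficients $c_l$ by
$$\Psi(z)=z^{l_0}\sum_{j=0}^{J-1}\binom{l_0+j-1}{j}(1-z)^j=\sum_{l=l_0}^{l_0+J-1}c_lz^l .$$
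The weight and its size bound are
$$w(y)=\sum_l c_l\,e^{(l\Delta)^2/2}\cos(l\Delta y),\qquad W=A(F)\,e^{(F+2M)^2/2}.$$

**Phase 2:** Given a failure probability $\delta\le1/2$, put $\ell=\log(8d/\delta)$ and $b=W^2\ell/(2\eta)$.

> **Algorithm 1: WeightedPeel**
>
> Split the data into $2d$ batches of size $m=\lfloor n/(2d)\rfloor$. Set $R_0=\mathbb R^d$.
>
> For $j=1,\dots,2d$:
> 1. Let $I$ index the points of batch $j$ that lie in $R_{j-1}$, and let $I_t=\{i\in I:u_j^\top x_i>t\}$.
> 2. Let $t_j$ be the least $t\in\{-\infty\}\cup\{u_j^\top x_i:i\in I\}$ with $\sum_{i\in I_t}w(y_i)\le2\eta|I_t|+b$.
> 3. Set $R_j=R_{j-1}\cap\{x:u_j^\top x\le t_j\}$.
>
> Output $\hat R=R_{2d}$.

The largest candidate $t$ has $I_t=\emptyset$, so $t_j$ always exists.

**Runtime.** Each point needs one membership test and a sum of $J\le\log W$ cosines. Each batch is sorted once. At the sample size of Theorem 4.3 we have $W\le n$, so the total is $O(n(d+\log n))$ operations.

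## 4 Theoretical Guarantees

The proofs are in Appendix B. An *instance* is a distribution satisfying the following assumptions.

1. The samples are i.i.d., and the feature distribution is arbitrary.
2. For $x\in R^*$, we have $y\mid x\sim\mathcal N(x^\top\beta^*,1)$ with $|x^\top\beta^*|\le M$.
3. For $x\notin R^*$, the law of $y\mid x$ is Gaussian with an arbitrary mean and variance at least $\kappa$.

After rescaling, the assumptions of Izzo et al. (2023) imply these, because their features are bounded. The cost of not knowing $\beta^*$ is measured by
$$\Gamma=M(M+\sqrt\lambda)\log(2+\sqrt\lambda/M).$$
We have $\Gamma=o(\lambda)$ when $M=o(\sqrt\lambda)$, and always $\Gamma=O(M^2+\lambda)$.

We begin by showing that the weight separates the two regions.

**Lemma 4.1.** *Let $y\sim\mathcal N(\mu,v)$. If $v=1$ and $|\mu|\le M$, then $\mathbb Ew(y)\ge1/2$. If $v\ge\kappa$, then $|\mathbb Ew(y)|\le\eta$ for every $\mu$. Moreover, $|w|\le W$ and $\log W\le\lambda/(\kappa-1)+C\Gamma$.*

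It follows that peeling removes everything outside the box.

**Lemma 4.2.** *For every sample size, $\hat R\subseteq R^*$ with probability at least $1-\delta/2$.*

On this event, fresh observations falling in $\hat R$ follow the Gaussian linear model exactly. The usual least squares tests and intervals are therefore valid for them. With enough data, little of the box is lost.

**Theorem 4.3.** *If*
$$n\ge d^2\log(d/\delta)\;\varepsilon^{-a^*}e^{C\Gamma},$$
*then with probability at least $1-\delta$, Algorithm 1 returns a box $\hat R\subseteq R^*$ with $\mathbb P(R^*\setminus\hat R)\le\varepsilon$. In particular, for fixed $M$, it suffices to have $d^2\log(d/\delta)\,\varepsilon^{-a^*-o(1)}$ samples.*

For the converse we use the main assumption of Daniely and Vardi (2021), which concerns Goldreich's generator.

**Local PRG assumption.** For every $s>1$ there are a constant $k$ and a predicate $P:\{0,1\}^k\to\{0,1\}$ with the following property. Draw a uniform seed $z\in\{0,1\}^N$ and $N^s$ independent uniform ordered $k$-tuples $S_i$ of distinct indices. No probabilistic polynomial-time algorithm distinguishes, with advantage above $1/3$, the pairs $(S_i,P(z_{S_i}))$ from the same tuples paired with independent uniform bits.

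**Theorem 4.4.** *Suppose the local PRG assumption holds. Fix $\kappa>1$, $c\ge0$ and $0\le a<a^*$. No algorithm running in time $\mathrm{poly}(d,1/\varepsilon)$ on $O(d^c\varepsilon^{-a})$ samples attains error $\varepsilon$ with probability $2/3$ on every instance. This holds even if $\beta^*=0$ is known and the output may be any set with a polynomial-time membership test.*

The obstruction is computational. When $\beta^*=0$, the conditional mean of $\mathbb 1\{|y|\le1\}$ is larger inside the box than outside by a constant. After a randomized relabeling this is classification with Massart noise, and empirical risk minimization over boxes needs only $O(d\lambda/\varepsilon)$ samples (Massart and Nédélec, 2006).

The next result is unconditional. An SQ algorithm accesses the data through the oracle $\mathrm{VSTAT}(n)$, which models $n$ samples. Given $f(x,y)\in[0,1]$ with mean $p$, the oracle may return any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$.

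**Theorem 4.5.** *Fix $\kappa>1$, $K\ge0$ and $0<a<a^*+K/\sqrt{\kappa-1}$. There is $c>0$ such that the following holds for all small $\varepsilon$ and all $d\ge\lambda^3$. Suppose an algorithm using $\mathrm{VSTAT}(\varepsilon^{-a})$ attains error $\varepsilon$ with probability $2/3$ on every instance with $x\sim\mathrm{Unif}[-1,1]^d$ and $M=K\sqrt\lambda$. Then it makes at least $d^{c\lambda}$ queries.*

Taking $K=0$ recovers the exponent $a^*$. Letting $K$ grow, and comparing with Theorem 4.3, gives a threshold.

**Corollary 4.6.** *Fix $\kappa>1$ and let $\varepsilon=1/d$. If $M=O(\sqrt{\log d})$, the box can be recovered in polynomial time for every feature distribution. If $M/\sqrt{\log d}\to\infty$, polynomially many queries to $\mathrm{VSTAT}(\mathrm{poly}(d))$ do not suffice, even for uniform features.*

## 5 Discussion

We determined the sample exponent of efficient subgroup identification in the Gaussian model. With twice the variance outside the box it is 4. It tends to 2 as the ratio grows and diverges as the ratio tends to 1. The optimal exponent is attained by finding the region first, after which the regression can be fitted by least squares.

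### 5.1 Limitations & Future Work

The algorithm needs $\sigma$ and the bounds $\kappa$ and $M$, and it relies on Gaussian noise. Its constants are large, so we make no claim about practical sample sizes and report no experiments. The lower bounds use growing dimension, boxes of probability $\Theta(\varepsilon)$ and very irregular outside means.

We have not determined the best power of $d$, or the exact exponent when $M$ is of order $\sqrt\lambda$. The hard side of Corollary 4.6 is proved only for SQ algorithms.

## A Intuition for the Exponent

Noise of variance $v$ damps frequency $\omega$ by $e^{-v\omega^2/2}$. To suppress the outside by a factor $\varepsilon$ relative to the inside, we need $e^{-(\kappa-1)\omega^2/2}\le\varepsilon$. At such frequencies, a piece of the box with probability $\varepsilon$ contributes at most $\varepsilon e^{-\omega^2/2}\le\varepsilon^{\kappa/(\kappa-1)}$. Seeing this contribution takes $\varepsilon^{-a^*}$ samples. At lower frequencies, the outside means can imitate the box.

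## B Omitted Proofs

### B.1 The upper bound

**Proof of Lemma 4.1.** Every frequency $l\Delta$ lies in $[F,F+2M]$, since $J\Delta\le2M$. Also $l_0/J=\frac23(1+F/M)$, so
$$\sum_l|c_l|\le\sum_{j<J}\binom{l_0+j-1}{j}2^j\le2^J\binom{l_0+J}{J}\le\big(2e(1+l_0/J)\big)^J\le A(F).$$
This gives $|w|\le W$. For $y\sim\mathcal N(\mu,v)$,
$$\mathbb Ew(y)=\sum_lc_l\,e^{-(v-1)(l\Delta)^2/2}\cos(l\Delta\mu).$$
If $v\ge\kappa$, this is at most $\eta$ in absolute value by (1).

If $v=1$, it equals $\operatorname{Re}\Psi(z)$ with $z=e^{i\Delta\mu}$. Put $t=2M\Delta\le1/2$. For $|\mu|\le M$ we have $|1-z|\le t/2$. The sum defining $\Psi$ consists of the first $J$ terms of the expansion of $z^{-l_0}$ in powers of $1-z$. Using $1-t\ge4^{-t}$, we obtain
$$|1-\Psi(z)|\le\sum_{j\ge J}\binom{l_0+j-1}{j}(t/2)^j\le2^{-J}(1-t)^{-l_0}\le2^{-6MF}4^{2MF}\le\tfrac14 .$$
Hence $\mathbb Ew(y)\ge1/2$.

Finally, $\log A(f)\le(\kappa-1)f^2/4$ for $f\ge CM$. Therefore $F\le C(M+\sqrt\lambda)$ and $\log A(F)\le C\Gamma$. By minimality of $F$,
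$$(\kappa-1)(F-1)^2/2\le\log(1/\eta)+\log A(F)\le\lambda+C\Gamma.$$
Since $(F+2M)^2\le(F-1)^2+C\Gamma$, the bound on $\log W$ follows. ∎

**Proof of Lemma 4.2.** At step $j$, condition on the earlier batches and on the features in batch $j$. Order $I$ by decreasing $u_j^\top x_i$. Let $Z_k$ be the sum of the first $k$ variables $w(y_i)-\mathbb E[w(y_i)\mid x_i]$.

By Hoeffding's lemma, $\exp(\theta Z_k-k\theta^2W^2/2)$ is a supermartingale. Ville's inequality with $\theta=\pm2\eta/W^2$ shows that, except with probability $2e^{-\ell}$,
$$|Z_k|\le\eta k+b\quad\text{for all }k. \tag{2}$$
Thus (2) holds at all $2d$ steps with probability at least $1-\delta/2$.

Let $t$ be the largest candidate with $t\le t_j^*$. The set $I_t$ is an initial segment of the ordering, and all its points lie outside $R^*$. By Lemma 4.1 and (2), its total weight is at most $2\eta|I_t|+b$. So $t_j\le t_j^*$ for every $j$. ∎

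**Proof of Theorem 4.3.** We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1). Consider a nested family of sets, which has at most $2m+1$ traces on $2m$ points. Let $\mathbb P_m$ be the empirical law of $m$ samples, and put $\tau=4(\ell+\log(8m+4))/m$. Each of
$$\mathbb P(S)-\mathbb P_m(S)\le\sqrt{\tau\,\mathbb P(S)},\qquad \mathbb P_m(S)-\mathbb P(S)\le\sqrt{\tau\,\mathbb P_m(S)}$$
holds for all $S$ in the family, except with probability $e^{-\ell}$. They imply, respectively,
$$\mathbb P(S)\le2\mathbb P_m(S)+\tau,\qquad\mathbb P_m(S)\le2\mathbb P(S)+\tau. \tag{3}$$

By Lemma 4.1, $W^2/\eta^2\le\varepsilon^{-a^*}e^{C\Gamma}$. The assumed sample size therefore gives $m\ge2dW^2\ell/\eta^2$. Then $b/m\le\eta/(4d)$, and, since $W\ge10^6$, also $\tau\le\eta/(2d)$.

Let $S_j=R_{j-1}\setminus R_j$. Suppose that $k$ points of batch $j$ lie in $S_j$, and that $k^*$ of them lie in $R^*$. Lemma 4.1, (2) and the definition of $t_j$ give
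$$k^*/2-\eta k-(\eta k+b)\le2\eta k+b,\qquad\text{so}\qquad k^*\le8\eta k+4b.$$
Given $R_{j-1}$, the possible slabs are nested, and so are their intersections with $R^*$. Applying the first part of (3) to the intersections and the second to the slabs,
$$\mathbb P(S_j\cap R^*)\le16\eta\big(2\mathbb P(S_j)+\tau\big)+\frac{8b}m+\tau\le32\eta\,\mathbb P(S_j)+\frac{3\eta}{d}.$$
The sets $S_j$ are disjoint, so $\mathbb P(R^*\setminus\hat R)\le38\eta\le\varepsilon$. The $4d$ uses of (3) fail with total probability at most $\delta/2$. Together with the event in Lemma 4.2, this proves the theorem. ∎

### B.2 Tools for the lower bounds

Let $\varphi_v$ be the $\mathcal N(0,v)$ density, let $\nu_0$ be the standard Cauchy density, and put $g=\varphi_\kappa*\nu_0$. Write $\hat f(\omega)=\int e^{i\omega y}f(y)\,dy$. We have $1/g(y)\le C(1+y^2)$ and $1+(y+s)^2\le2(1+s^2)(1+y^2)$. Plancherel's identity therefore gives
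$$\int\frac{f(y-s)^2}{g(y)}\,dy\le C(1+s^2)\int\big(|\hat f|^2+|\hat f'|^2\big), \tag{4}$$
where $\hat f'$ is the derivative of $\hat f$. All $o(1)$ terms below refer to $\varepsilon\to0$.

**Lemma B.1.** *Fix $\iota\in(0,1/2)$ and let $\omega_0=\sqrt{2(1-2\iota)\lambda/(\kappa-1)}$. There are real integrable functions $h,r$ such that $\varphi_1=\varphi_\kappa*h+r$, $\int h=1$, $\hat r=0$ on $[-\omega_0,\omega_0]$, and*
$$|h|\le\varepsilon^{-1+2\iota-o(1)}\,\nu_0,\qquad\int\big(|\hat r|^2+|\hat r'|^2\big)\le\varepsilon^{\frac{2(1-2\iota)}{\kappa-1}-o(1)}.$$

*Proof.* Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. Put $\chi(\omega)=\chi_0(|\omega|-\omega_0)$, and define
$$\hat h(\omega)=e^{(\kappa-1)\omega^2/2}\chi(\omega),\qquad\hat r(\omega)=e^{-\omega^2/2}(1-\chi(\omega)).$$
The identities are immediate. For $\omega_0\ge1$, Fourier inversion gives
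$$(1+y^2)|h(y)|\le\|\hat h\|_1+\|\hat h''\|_1\le C\omega_0^3e^{(\kappa-1)(\omega_0+1)^2/2}.$$
Also $|\hat r|+|\hat r'|\le C|\omega|e^{-\omega^2/2}$ on $|\omega|\ge\omega_0$, so the stated integral is at most $C\omega_0e^{-\omega_0^2}$. Substituting $\omega_0$ gives both bounds. ∎

Assumption 3 requires a single Gaussian at each $x$. The next lemma lets us work with mixtures. Call $Q$ a *relaxed instance* if its features have a bounded density on a cube, Assumptions 1 and 2 hold, and outside $R^*$ the response has density $\varphi_\kappa*\nu_x$ for a probability density $\nu_x$.

**Lemma B.2.** *For every relaxed instance $Q$ and every $\zeta>0$, there is a random instance $\mathcal P$ with the same feature law, box and coefficients such that:*

1. *The law of $n$ samples from $\mathcal P$, averaged over $\mathcal P$, is within total variation distance $n^2\zeta$ of $Q^{\otimes n}$.*
2. *For every $f$ with values in $[0,1]$, we have $\mathbb E\big[(\mathbb E_{\mathcal P}f-\mathbb E_Qf)^2\big]\le\zeta$.*

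*Proof.* Partition the cube into finitely many cells of probability at most $\zeta$. Give each cell an independent $V\sim\mathrm{Unif}(0,1)$. For $x\notin R^*$, let $y\mid x$ be Gaussian with variance $\kappa$ and mean equal to the $V$-quantile of $\nu_x$, using the $V$ of the cell containing $x$.

Given features in distinct cells, the responses are independent and have their conditional laws under $Q$. Some two features share a cell with probability at most $n^2\zeta$. This proves the first claim.

The variable $\mathbb E_{\mathcal P}f$ has mean $\mathbb E_Qf$. It is a sum of independent terms, one per cell, each between 0 and the probability of its cell. Its variance is therefore at most $\zeta$. ∎

### B.3 The lower bound for polynomial time

The reduction needs a distribution that avoids one box and has a density bounded below on the other encoded points. The following lemma obtains this from an arbitrary predicate. For an injection $\pi:[k]\to[4k]$, write $v_\pi=(v_{\pi(1)},\dots,v_{\pi(k)})$.

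**Lemma B.3.** *Let $P:\{0,1\}^k\to\{0,1\}$ be nonconstant and let $v^0=0^{2k}1^{2k}$. Define*
$$Z=\{v\in\{0,1\}^{4k}:P(v_\pi)=P(v^0_\pi)\text{ for every injection }\pi\}.$$
*Then $Z=\{v^0\}$ or $Z=\{v^0,\mathbf 1-v^0\}$.*

*Proof.* Clearly $v^0\in Z$. Let $v\in Z$. For each $\alpha\in\{0,1\}$, mark $k$ positions on which $v^0$ equals $\alpha$ and $v$ takes a common value $\psi(\alpha)$. This is possible by the pigeonhole principle.

Injections into the marked positions show that $P(\psi(\xi))=P(\xi)$ for all $\xi\in\{0,1\}^k$, where $\psi$ acts coordinatewise. Since $P$ is nonconstant, $\psi$ is a bijection.

Suppose that $v_i\ne\psi(v_i^0)$ for some $i$, which is then unmarked. Choose $\xi,\xi'$ that differ only in one coordinate $j$, with $P(\xi)\ne P(\xi')$ and $\xi_j=v_i^0$. Choose $\pi$ with $\pi(j)=i$, all its other values marked, and $v^0_\pi=\xi$. Then $v_\pi=\psi(\xi')$, so $P(\xi)=P(v_\pi)=P(\xi')$. This is a contradiction, and hence $v=\psi(v^0)$. ∎

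**Proof of Theorem 4.4.** Suppose such a learner exists. Increasing $\kappa$ slightly, we may assume it is rational. Choose $\iota$ so that
$$a'=2+\frac{2(1-2\iota)}{\kappa-1}>a,$$
and then an integer $t\ge1$ with $t(a'-a)>2c$. Take $k$ and $P$ from the assumption with $s=\lceil2c+ta\rceil+3$. The predicate is necessarily nonconstant.

For seed length $N$, put $\varepsilon=N^{-t}$ and $d=(4k-1)N^2$. The learner uses $n=O(N^{2c+ta})$ samples. We construct a distinguisher.

*Two samplers.* Sampler $D_1$ outputs a uniform ordered $4k$-tuple $T$ of distinct indices.

Sampler $D_0$ takes an unused input pair $(S,\text{bit})$ and draws a uniform injection $\pi$. It extends $S$ uniformly to a $4k$-tuple $T$ of distinct indices with $T_\pi=S$. It outputs $T$ if the bit differs from $P(v^0_\pi)$, and otherwise starts again.

Before rejection, $T$ is uniform and independent of $\pi$. So if the bits are uniform, then $D_0=D_1$. If they come from a seed $z$, the acceptance probability given $T$ is
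$$\Pr_\pi\big[P((z_T)_\pi)\ne P(v_\pi^0)\big].$$
This vanishes when $z_T\in Z$ and is at least $(4k)^{-k}$ otherwise. Hence
$$D_0(T)=0\ \text{ if }z_T\in Z,\qquad D_0(T)\ge(4k)^{-k}D_1(T)\ \text{ if }z_T\notin Z. \tag{5}$$
With probability $1-o(1)$, the seed has at least $0.4N$ zeros and at least $0.4N$ ones. Fix such a seed. For large $N$, every pattern $z_T$ then has $D_1$-probability at least $\gamma=3^{-4k}$. In particular, a draw from $D_0$ uses $O(1)$ input pairs in expectation.

*The box.* Encode $T$ as a point of $[0,1]^d$ with coordinates
$$x_{j,i,i'}=\tfrac12\big(\mathbb 1\{T_j=i,\ T_{j+1}=i'\}+V_{j,i,i'}\big),$$
where $j<4k$, $i,i'\in[N]$, and the $V_{j,i,i'}$ are independent uniform variables on $(0,1)$. We also write $D_0,D_1$ for the laws of the encoded points.

Let $R^*\subseteq[0,1]^d$ be the box that requires $x_{j,i,i'}\le1/2$ whenever $(z_i,z_{i'})\notin\{(v_j,v_{j+1}):v\in Z\}$. In both cases of Lemma B.3, membership in $Z$ is decided by consecutive pairs. Thus $x\in R^*$ exactly when $z_T\in Z$.

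*The samples.* Put $p=10\varepsilon/\gamma$. With probability $p$, draw $x\sim D_1$ and independently $y\sim\varphi_1$. Otherwise draw $x\sim D_0$ and independently $y\sim g$. Call the resulting law $Q'$.

By (5), the response density under $Q'$ is $\varphi_1$ inside $R^*$. Outside it is $\theta\varphi_1+(1-\theta)g$, where $\theta=\theta(x)=O(\varepsilon)$ uniformly in $x$.

Let $Q$ be obtained by replacing the outside density with
$$\varphi_\kappa*\big(\theta h+(1-\theta)\nu_0\big).$$
By Lemma B.1, the function in parentheses is a probability density for small $\varepsilon$. So $Q$ is a relaxed instance with $\beta^*=0$. The two response densities differ by $\theta r$, and (4) gives
$$\chi^2(Q\,\|\,Q')\le O(\varepsilon^2)\int\frac{r^2}{g}\le\varepsilon^{a'-o(1)}.$$
Our choice of $t$ gives $n\chi^2\to0$. By Pinsker's inequality, $Q^{\otimes n}$ and $Q'^{\otimes n}$ are within total variation distance $o(1)$. Apply Lemma B.2 with $\zeta=o(n^{-2})$. It follows that on samples from $Q'$, the learner attains error $\varepsilon$ with probability at least $2/3-o(1)$.

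*The test.* Run the learner on these samples to obtain $\hat R$. Estimate $D_1(\hat R)-D_0(\hat R)$ from $N$ fresh draws of each sampler, and answer "pseudorandom" if the estimate exceeds $\gamma/2$. Answer "uniform" otherwise, and also if a time bound is exceeded or the input pairs run out. Since $n+N=o(N^s)$, they run out with probability $o(1)$.

With uniform bits, $D_0=D_1$, so the answer is "pseudorandom" with probability $o(1)$. With generator bits, error at most $\varepsilon$ implies
$$D_1(\hat R)\ge\gamma-\varepsilon/p=0.9\gamma,\qquad D_0(\hat R)\le\varepsilon/(1-p).$$
The answer is then "pseudorandom" with overall probability at least $2/3-o(1)$.

The learner reads polynomially many bits, and uniform, Gaussian and Cauchy variables can be generated to that precision with negligible error. The distinguisher therefore runs in polynomial time and has advantage $2/3-o(1)$, contradicting the assumption. ∎

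### B.4 The lower bound for statistical queries

**Proof of Theorem 4.5.** Put $n=\varepsilon^{-a}$. Since $2\sqrt2/e>1$, we can choose $\iota$ so that
$$a'=2-2\iota+\frac{2(1-2\iota)}{\kappa-1}+\frac{2K}{e}\sqrt{\frac{2(1-2\iota)}{\kappa-1}}>a.$$
Take $\omega_0,h,r$ from Lemma B.1, and set
$$k=\lfloor\log_2(1/(3\varepsilon))\rfloor,\qquad L=\lfloor M\omega_0/e\rfloor,\qquad t=\lfloor\rho k\rfloor.$$
Here $\rho>0$ is a constant so small that both $B=\sum_{j<t}\binom kj$ and $(2e)^t$ are at most $\varepsilon^{-\iota}$. Note that $k+L=O(\lambda)$ and $t=\Theta(\lambda)$.

*The instances.* For $A\subseteq[d]$ of size $k+L$, let $T$ be its first $k$ elements and $T'$ the rest. Define
$$R_A=\{x\in[-1,1]^d:x_j\ge0\text{ for }j\in T\},\qquad\mu_A(x)=\frac e{\omega_0}\sum_{j\in T'}x_j,$$
$$q_A(x)=\frac1{2^k-B}\sum_{S\subseteq T,\ |S|\ge t}\ \prod_{j\in S}\operatorname{sign}(x_j),$$
with $\operatorname{sign}(0)=1$. Then $|\mu_A|\le M$, and $q_A=1$ on $R_A$. Outside $R_A$ the sum over all $S\subseteq T$ vanishes, so $|q_A|\le B/(2^k-B)=O(\varepsilon^{1-\iota})$.

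Let $Q_A$ have uniform features and response density
$$p_A(y\mid x)=g(y)+q_A(x)\big[(\varphi_\kappa*h)(y-\mu_A(x))-g(y)\big]+\mathbb 1_{R_A}(x)\,r(y-\mu_A(x)). \tag{6}$$
Inside $R_A$ this equals $\varphi_1(y-\mu_A(x))$. Outside it equals $\varphi_\kappa*\nu_x$, where $\nu_x=(1-q_A)\nu_0+q_A\,h(\cdot-\mu_A)$. By Lemma B.1,
$$|q_A\,h(\cdot-\mu_A)|\le(1+M^2)\,\varepsilon^{\iota-o(1)}\nu_0$$
outside $R_A$. Hence $\nu_x$ is a probability density for small $\varepsilon$, and $Q_A$ is a relaxed instance.

*Correlations.* Let $Q_0$ have uniform features and an independent response with density $g$. Put $\Lambda_A=p_A/g-1$, and take norms and inner products in $L^2(Q_0)$. Applying (4) to $\varphi_1$ and $r$ gives $\|\Lambda_A\|^2\le C(1+M^2)$.

Suppose that $I=A\cap A'$ has fewer than $t$ elements. Every monomial of $q_A$ contains a variable outside $I$, and $\mu_A$ does not depend on the variables in $T$. So the middle term of (6) has conditional mean zero given $(x_I,y)$, and
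$$\mathbb E_0[\Lambda_A\mid x_I,y]=\mathbb P(R_A\mid x_I)\,\frac{\bar r(y-s)}{g(y)},\qquad s=\frac e{\omega_0}\sum_{j\in T'\cap I}x_j.$$
Here $\mathbb P(R_A\mid x_I)\le2^{t-k}$, and $\bar r$ has Fourier transform
$$\hat r(\omega)\left(\frac{\sin(e\omega/\omega_0)}{e\omega/\omega_0}\right)^{L'},\qquad L'=|T'\setminus I|\ge L-t.$$
On $|\omega|\ge\omega_0$, the second factor is at most $e^{-L'}$ in absolute value, and its derivative is at most $Me^{1-L'}$. Since $\hat r$ vanishes elsewhere, (4) and Lemma B.1 give
$$\big\|\mathbb E_0[\Lambda_A\mid x_I,y]\big\|^2\le C(1+M^2)^2\,4^{t-k}e^{2t-2L}\,\varepsilon^{\frac{2(1-2\iota)}{\kappa-1}-o(1)}\le\varepsilon^{a'-o(1)}.$$
The same bound holds for $A'$. The variables $\Lambda_A$ and $\Lambda_{A'}$ are conditionally independent given $(x_I,y)$. By Cauchy–Schwarz, for small $\varepsilon$,
$$|\langle\Lambda_A,\Lambda_{A'}\rangle|\le\frac1{16n}. \tag{7}$$

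*A large family.* We use the design of Nisan and Wigderson (1994). Choose a prime $\mathfrak p$ between $d/(2(k+L))$ and $d/(k+L)$. Since $d\ge\lambda^3$, we have $\mathfrak p\ge\sqrt d\ge k+L$ for small $\varepsilon$.

Identify $[k+L]\times\mathbb F_{\mathfrak p}$ with a subset of $[d]$. The graphs of the polynomials of degree less than $t$ form a family $\mathcal F$ of at least $d^{t/2}$ sets. Each has size $k+L$, and any two share fewer than $t$ elements.

*Answering queries.* For a query $f$, put $v=\mathbb E_0f\,(1-\mathbb E_0f)$ and $\tau_f=\max\{1/n,\sqrt{v/(2n)}\}$. The answer $\mathbb E_0f$ is valid whenever the true mean $p$ satisfies $D:=|p-\mathbb E_0f|\le\tau_f$. Indeed, an invalid answer has $D>1/n$ and $p(1-p)<nD^2$. Then $v\le p(1-p)+D<2nD^2$, so $D>\tau_f$.

Say that $f$ *exposes* $A$ if $|\mathbb E_{Q_A}f-\mathbb E_0f|>\tau_f/2$. Suppose that $f$ exposes $u\ge1$ members of $\mathcal F$, so that $v>0$. Sum their functions $\Lambda_A$ with suitable signs. Since $\|f-\mathbb E_0f\|^2\le v$, (7) gives
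$$\frac{u^2v}{8n}\le\Big\langle f-\mathbb E_0f,\sum\pm\Lambda_A\Big\rangle^2\le v\Big(C(1+M^2)u+\frac{u^2}{16n}\Big).$$
Thus $u\le Cn(1+M^2)=e^{O(\lambda)}$.

Consider an algorithm making at most $d^{t/4}$ queries. Fix its random choices and answer each query $f$ by $\mathbb E_0f$. This determines its queries and an output $\hat R_0$. These queries expose at most $d^{t/4}e^{O(\lambda)}=o(|\mathcal F|)$ sets.

Independently of the algorithm, draw $A$ uniformly from $\mathcal F$, and draw $\mathcal P$ from Lemma B.2 applied to $Q_A$, with $\zeta=o(n^{-2}d^{-t/4})$. By Chebyshev's inequality, with probability $1-o(1)$ the set $A$ is unexposed and every query satisfies $|\mathbb E_{\mathcal P}f-\mathbb E_{Q_A}f|\le1/(2n)$. All the answers are then valid for $\mathcal P$. So the oracle that returns $\mathbb E_0f$ whenever this is valid leads the algorithm to output $\hat R_0$.

For distinct $A,A'\in\mathcal F$, we have $\mathbb P(R_A\triangle R_{A'})\ge2^{-k}\ge3\varepsilon$. Hence $\hat R_0$ has error at most $\varepsilon$ for at most one $A$. Averaging over the algorithm's random choices, it succeeds with probability $o(1)$ on some instance. Since $t=\Theta(\lambda)$, the theorem follows. ∎
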